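# ADAPTIVE MINIMAX RATES FOR ARBITRARY SAMPLES WHEN TWO OR MORE JUMPS ARE ALLOWED

Claude

*Autonomous unpublished manuscript*

Wavelet shrinkage for nonequispaced samples comes within a logarithmic factor of the minimax risk over piecewise Hölder classes, provided that the gaps in the design are $O(1/n)$ and the number of jumps grows slowly enough. Using a different estimator, we remove the logarithmic factor and both provisos. For Gaussian regression on $[0,1]$ with known noise level and integrated squared error, we determine the minimax risk for every fixed design, every sample size and every bound $m\ge2$ on the number of jumps. The upper and lower bounds differ by a constant that depends only on an upper limit $r$ for the smoothness.

The risk is the sum of a smoothness term and a jump term, both explicit in the design. One estimator attains it simultaneously for all smoothness indices up to $r$, all Hölder constants, all $m\ge2$ and all sup-norm bounds not below the noise level; a smaller bound must be supplied to the estimator. Thus adaptation costs only a constant, whatever the design. For some designs this becomes impossible when the classes without jumps are included. No efficient algorithm is claimed.

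*Key words and phrases.* Nonequispaced design, nonparametric regression, minimax, adaptivity, piecewise Hölder class, multiresolution criterion.

**1. Introduction.** Consider the observations

$$y_i=f(t_i)+\varepsilon z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $0\le t_1\le\dots\le t_n\le1$ are fixed, $\varepsilon>0$ is known and the $z_i$ are independent $N(0,1)$ variables. An estimator $\hat f$ is judged by its risk $E\|\hat f-f\|_2^2$, the norm being that of $L_2[0,1]$. We study the classes $\Lambda^\alpha(M,B,m)$ of functions that are bounded by $B$ and are Hölder of order $\alpha$, with constant $M$, between at most $m$ jumps.

Cai and Brown [5] treated designs $t_i=H^{-1}(i/n)$ with $H^{-1}$ Lipschitz. Their main result, Theorem 3 of [5], gives a wavelet estimator with risk $O((\log n/n)^{2\alpha/(1+2\alpha)})$ over these classes. It requires that $\alpha$ be below the regularity of the wavelet and that $m\le Cn^\gamma$ with $\gamma<1/(1+2\alpha)$. The estimator does not use $\alpha$, $M$, $B$ or $m$.

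Later work has gone in two directions. The first removes the logarithm when the design is regular. Block thresholding does this for equispaced samples, including certain discontinuous functions [4, 12], and for some random designs [6]. Penalized least squares [2] gives sharp rates in the empirical norm. In that norm, step signals with $m\ge2$ jumps have minimax risk of order $\varepsilon^2(m/n)\log(en/m)$; see Theorem 4.1 of [11].

The second direction weakens the conditions on the design. Warped wavelets cover Muckenhoupt design densities [13]. Gaïffas [10] obtained spatially varying rates for inhomogeneous data. Antoniadis, Pensky and Sapatinas [1] treated densities with zeros over Besov balls, with adaptive bounds that in general carry logarithmic factors. Related rates arise under covariate shift [16, 17], and Krieg and Sonnleitner [14] characterized the noiseless recovery of Sobolev functions from arbitrary points. These results concern smoothness balls. We know of no earlier result that gives the cost of $m$ unknown jumps for a general design.

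We show that for every design and every $m\ge2$ the minimax risk is of the order

$$S+B^2m\delta.\tag{1.2}$$

Here $S$ is a local balance of bias and variance, of the familiar kind [10, 16]. The length $\delta$ is the largest dyadic $\ell$ for which

$$\sum_{|I|=\ell}\exp\{-B^2N(I)/\varepsilon^2\}\ge m,$$

where the sum is over dyadic intervals and $N(I)$ counts the design points in $I$. The main contributions are this jump term and an estimator that attains (1.2), up to a constant, without knowing $\alpha\le r$, $M$, $m\ge2$ or $B\ge\varepsilon$. The estimator has three ingredients:

1. Average the residuals of a candidate function over dyadic intervals.
2. Group the intervals by their noise level, and rank them within each group by length.
3. Minimize a penalized measure of the residual averages plus the rate (1.2) of the candidate.

For the designs of [5] and $2\le m\le n$, (1.2) becomes $n^{-2\alpha/(1+2\alpha)}+(m/n)\log(en/m)$. For $t_i=(i/n)^p$ with $0<p<1$, it becomes $n^{-2\alpha/(1+2\alpha)}+(m/n)^p$. In the second case two jumps can already change the exponent.

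Section 2 introduces the classes, an approximation lemma and the rate. Section 3 constructs the estimator. The optimality results are in Section 4, followed by a discussion in Section 5 and the proofs in Section 6.

**2. Dyadic intervals and approximation.** Fix an integer $r\ge1$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$.

A dyadic interval is a set $[k2^{-j},(k+1)2^{-j})\subset[0,1]$ with $j\ge0$; the last interval of each length also contains the point 1. Its parent is the dyadic interval of twice the length that contains it. We write

$$N(I)=\#\{i:t_i\in I\},\qquad w_I=\varepsilon^2|I|/N(I),$$

with the convention that division by $N(I)=0$ gives $\infty$. Thus $w_I$ is the integrated variance on $I$ of the average of the observations in $I$.

DEFINITION 1. Let $0<\alpha\le r$, $M\ge0$, $B>0$, and let $m\ge0$ be an integer. Put $k=\lceil\alpha\rceil-1$. A function $f$ belongs to $\Lambda^\alpha(M,B,m)$ if $|f|\le B$ and $[0,1]$ can be split into at most $m+1$ intervals, called pieces, on each of which:

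(i) $|f^{(k)}(x)-f^{(k)}(x')|\le M|x-x'|^{\alpha-k}$;

(ii) $|f'|\le B$, if $\alpha>1$.

These are the classes of [5], apart from conventions at the endpoints of the pieces. We write $\theta=(\alpha,M,B,m)$, denote the class by $\Lambda(\theta)$, and put

$$R(\theta)=\inf_{\hat f}\sup_{f\in\Lambda(\theta)}E\|\hat f-f\|_2^2.$$

Associate with $\theta$ the modulus

$$a(s)=\begin{cases}\min(B,Ms^\alpha),&\alpha\le1,\\ \min(B,Bs,Ms^\alpha),&\alpha>1.\end{cases}$$

It has the following properties:

$$a\text{ is nondecreasing},\qquad a(0+)=0,\qquad a(us)\le u^ra(s)\quad(u\ge1).\tag{2.1}$$

On every open interval $Q$ inside a piece, a function $f\in\Lambda(\theta)$ is uniformly within $a(|Q|)$ of a polynomial of degree less than $r$. Indeed, one can use zero, a value of $f$, or a Taylor polynomial.

The next lemma shows that such a function is comparable to a step function on disjoint dyadic intervals. Write $\|g\|_Q=\sup_Q|g|$.

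LEMMA 1. *Let $a$ be a nonnegative function satisfying* (2.1), *and let $g$ be bounded. Suppose that $[0,1]$ is split into at most $k$ intervals, and that on every open subinterval $Q$ of one of them, $g$ is uniformly within $a(|Q|)$ of a polynomial of degree less than $r$. Then there are a countable family $\mathcal Q$ of disjoint open intervals and dyadic intervals $I_Q\subset Q$, $Q\in\mathcal Q$, such that:*

(i) *$g=0$ outside the union of $\mathcal Q$, except on a countable set;*

(ii) *$|Q|\le36r^2|I_Q|$, and on $I_Q$ the function $g$ has constant sign and $|g|\ge\|g\|_Q/3$;*

(iii) *$\|g\|_Q\le Ka(|I_Q|)$, where $K=8(72r^2)^r$, for all but at most $k$ of the intervals $Q$.*

We now define the rate. Let

$$S(\theta)=\sup_{\mathcal I}\sum_{I\in\mathcal I}|I|\min\{a(|I|)^2,\ \varepsilon^2/N(I)\},\tag{2.2}$$

where $\mathcal I$ ranges over finite families of disjoint dyadic intervals. Put $\kappa=B^2/\varepsilon^2$. For a dyadic length $\ell$ and for $m\ge2$, let

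$$X(\ell)=\sum_{|I|=\ell}e^{-\kappa N(I)},\qquad \delta=\max\{\ell:X(\ell)\ge m\}.\tag{2.3}$$

Finally, set

$$\rho(\theta)=S(\theta)+B^2m\delta.\tag{2.4}$$

Since $1/\ell-n\le X(\ell)\le1/\ell$, the length $\delta$ exists and $1/(2(n+m))\le\delta\le1/m$. In particular, $2\delta$ is a dyadic length, and

$$X(2\delta)<m,\qquad \rho(\theta)\ge B^2/(n+2).\tag{2.5}$$

Informally, $\delta$ is the largest scale at which about $m$ spurious steps of height $B$ appear in pure noise. It does not depend on $\alpha$ or $M$.

**3. The procedure.**

3.1. *The estimator.* Fix $b\in(0,\varepsilon]$ and let

$$\Theta_b=\{\theta:\ 0<\alpha\le r,\ M\ge0,\ m\ge2,\ \min(B,\varepsilon)=b\}.$$

The default choice is $b=\varepsilon$, which covers all $B\ge\varepsilon$ at once. A choice $b<\varepsilon$ covers $B=b$.

Call a dyadic interval *occupied* if $b^2N(I)\ge\varepsilon^2$. For the default choice this just means $N(I)\ge1$. For every $\theta\in\Theta_b$,

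$$I\text{ is occupied if and only if }\kappa N(I)\ge1.\tag{3.1}$$

For each integer $j$, let $\mathcal C_j$ be the set of occupied intervals with $2^j\le w_I<2^{j+1}$. The *rank* of $I\in\mathcal C_j$ is the number of members of $\mathcal C_j$ of length at least $|I|$.

Let $\mathcal I$ be a family of disjoint occupied intervals. Let $u_j$ be the number of its members in $\mathcal C_j$, and let $k_j$ be their largest rank, so that $u_j\le k_j$. Define

$$\operatorname{pen}(\mathcal I)=\sum_{j:u_j>0}2^ju_j\log(ek_j/u_j).\tag{3.2}$$

For $v\in\mathbb R^n$, let $\bar v_I$ be the average of the $v_i$ with $t_i\in I$, and put

$$D(v)=\sup_{\mathcal I}\Big\{\sum_{I\in\mathcal I}|I|\,\bar v_I^{\,2}-40\operatorname{pen}(\mathcal I)\Big\}.\tag{3.3}$$

The supremum is over all families of disjoint occupied intervals, including the empty one, so $D\ge0$. The expressions in braces are uniformly Lipschitz on bounded sets, so $D$ is continuous. We write $y-g$ for the vector with entries $y_i-g(t_i)$.

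The estimator $\hat f^*$ is defined, together with an index $\hat\theta\in\Theta_b$, by requiring $\hat f^*\in\Lambda(\hat\theta)$ and

$$D(y-\hat f^*)+\rho(\hat\theta)\le2\inf_{\theta\in\Theta_b,\ g\in\Lambda(\theta)}\{D(y-g)+\rho(\theta)\}.\tag{3.4}$$

A measurable choice exists. To see this, take a sequence of pairs $(g,\theta)$ whose images $(g(t_1),\dots,g(t_n),\rho(\theta))$ are dense among all such images, and select the first pair that satisfies (3.4). There is one because $D$ is continuous and the infimum is positive, by (2.5).

REMARK. Fitting the simplest function whose residuals pass multiscale tests is an established idea [7, 9, 15]. Penalties of the form $u\log(ek/u)$ are taken from [2]. The feature specific to (3.2) is the grouping by $w_I$ combined with the ranking by length.

3.2. *Approximation.* The criterion controls the distance between any two candidates. The following statement is deterministic.

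THEOREM 1. *Let $\theta_1,\theta_2\in\Theta_b$, $f_1\in\Lambda(\theta_1)$ and $f_2\in\Lambda(\theta_2)$. For every design and every $y\in\mathbb R^n$,*

$$\|f_1-f_2\|_2^2\le C\{D(y-f_1)+D(y-f_2)+\rho(\theta_1)+\rho(\theta_2)\}.$$

3.3. *The penalty.* Let $w_*$ be the supremum of $w_I$ over occupied intervals, with $w_*=0$ if there are none.

LEMMA 2. (i) $E\,D(\varepsilon z)\le12w_*$.

(ii) *For every $\theta\in\Theta_b$, $w_*\le72\rho(\theta)$.*

By (i), searching over all the classes costs no more than a constant times the variance of one local average. By (ii), every class that allows two jumps already has a rate at least that large, up to a constant. This is why adaptation is free.

**4. Optimality results.**

4.1. *Global estimation.* Our main result is the following.

THEOREM 2. *There are constants $c,C>0$, depending only on $r$, such that for every $n\ge1$, every design, every $\varepsilon>0$ and every $b\in(0,\varepsilon]$, the estimator* (3.4) *satisfies*

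$$c\,\rho(\theta)\le R(\theta)\le\sup_{f\in\Lambda(\theta)}E\|\hat f^*-f\|_2^2\le C\rho(\theta)\qquad\text{for all }\theta\in\Theta_b.\tag{4.1}$$

Every $B>0$ is covered by some $b$. Hence $R(\theta)\asymp\rho(\theta)$ for all $0<\alpha\le r$, $M\ge0$, $B>0$ and $m\ge2$.

The proof obtains the lower bound $cS(\theta)$ from functions without jumps, and the lower bound $cB^2m\delta$ from step functions. Therefore, for every design and every $m\ge2$,

$$R(\alpha,M,B,m)\asymp R(\alpha,M,B,0)+R(\alpha,0,B,m).$$

Up to constants, the costs of smoothness and of jumps simply add.

4.2. *Explicit rates.* The design cuts $[0,1]$ into $n+1$ gaps, of lengths $t_1,t_2-t_1,\dots,1-t_n$. Write these lengths in decreasing order as $d_1\ge\dots\ge d_{n+1}$. In the next two results $M>0$, $2\le m\le n$ and $\theta\in\Theta_b$. The implied constants may depend on $r,\alpha,M,B,\varepsilon,h$ and $p$, but not on $n$ or $m$.

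COROLLARY 1. *If $d_1\le h/n$, then $R(\theta)$ and the maximum risk of $\hat f^*$ over $\Lambda(\theta)$ are both of the order*

$$n^{-2\alpha/(1+2\alpha)}+\frac mn\log\frac{en}m.\tag{4.2}$$

*For every design, $R(\theta)$ is at least of the order* (4.2).

The designs of [5] satisfy $d_1\le h/n$. For them, the rate $n^{-2\alpha/(1+2\alpha)}$ is attainable if and only if $m=O(n^{1/(1+2\alpha)}/\log n)$. Moreover,

$$\Lambda^\alpha(M,B,m)\subset\Lambda^\alpha(M,\max(B,\varepsilon),\max(m,2)).$$

So the default estimator has risk $O(n^{-2\alpha/(1+2\alpha)})$ throughout the range of Theorem 3 of [5], including small $B$ and $m\le1$. For equispaced samples and empirical loss, (4.2) is the rate given by standard model selection [2], and we do not regard that special case as new.

COROLLARY 2. *Let $0<p<1$. If $d_i\le hn^{-p}i^{p-1}$ for all $i$, then the maximum risk of $\hat f^*$ over $\Lambda(\theta)$ is at most of the order*

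$$n^{-2\alpha/(1+2\alpha)}+(m/n)^p.\tag{4.3}$$

*The design $t_i=(i/n)^p$ satisfies the condition, and for this design* (4.3) *is the exact order of $R(\theta)$.*

4.3. *Classes without jumps.* The adaptivity in Theorem 2 cannot be extended to $m=0$, for this or any other estimator.

THEOREM 3. *Let $t_i=(i/n)^{1/2}$, and fix $M,B,\varepsilon>0$. Then*

$$R(1,M,B,0)=O(n^{-2/3}\log n),\qquad R(1,M,B,2)\asymp n^{-1/2}.$$

*If a sequence of estimators has risk $O(n^{-3/5})$ at $f=0$, then for all large $n$ its maximum risk over $\Lambda^1(M,B,2)$ is at least a positive constant times $(\log n/n)^{1/2}$. In particular, no estimator is rate optimal for both classes.*

**5. Discussion.**

5.1. *The design and the errors.* The design enters $\rho$ only through the counts $N(I)$. No distribution function $H$ is needed, and ties, clusters and empty regions are all permitted. For a random design independent of the errors, Theorem 2 holds conditionally on the design.

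The upper bound uses normality only through the inequality $E\exp(Z^2/4)\le\sqrt2$ for normalized sums $Z$ of the errors. It therefore also holds for independent errors with $Ee^{uz_i}\le e^{u^2/2}$ for all real $u$.

5.2. *One jump.* We do not determine $R(\theta)$ for $m\le1$ and a general design. One jump behaves differently from two already for step signals in the empirical norm, where the logarithm is replaced by an iterated logarithm [11].

5.3. *Implementation.* Problem (3.4) is not convex, and $\hat f^*$ is not a wavelet shrinkage rule. We do not know whether an estimator as fast as that of [5] can satisfy (4.1). Our results also concern global loss only, whereas [5] treats estimation at a point as well.

**6. Proofs.** We first prove Lemmas 1 and 2, and then turn to the theorems.

PROOF OF LEMMA 1. We use a stopping argument of Calderón–Zygmund type. Locally sized regions play a related role in [14].

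Bisect the interior of each of the given intervals repeatedly into open halves. Among all the open intervals so obtained, including the initial ones, let $\mathcal Q$ consist of those that are maximal subject to

$$\|g\|_Q>8a(|Q|).\tag{6.1}$$

These intervals are disjoint. Suppose that $g(x)\ne0$ and that $x$ is not one of the countably many endpoints. Since $a(0+)=0$, every sufficiently short interval of the construction that contains $x$ satisfies (6.1). This proves (i).

Fix $Q\in\mathcal Q$, put $s=\|g\|_Q$, and let $P$ be the approximating polynomial. Then $\|g-P\|_Q\le s/8$ and $\|P\|_Q\le9s/8$. Choose $x_0\in Q$ with $|g(x_0)|\ge7s/8$. By symmetry we may assume that $g(x_0)>0$, so that $P(x_0)\ge3s/4$.

Markov's inequality for polynomials ([8], Chapter 4) gives $\|P'\|_Q\le2r^2\|P\|_Q/|Q|$. Hence, for $x\in Q$ with $|x-x_0|<|Q|/(9r^2)$,

$$g(x)\ge3s/4-s/4-s/8\ge s/3.$$

These points $x$ form an open interval of length at least $|Q|/(9r^2)$. It contains a dyadic interval $I_Q$ of at least a quarter of that length. This proves (ii).

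Unless $Q$ is one of the at most $k$ initial intervals, it is half of an interval $Q'$ for which (6.1) fails. Then

$$s\le\|g\|_{Q'}\le8a(2|Q|)\le8a(72r^2|I_Q|)\le Ka(|I_Q|),$$

which proves (iii). □

The next lemma collects the properties of $\rho$ that we need.

LEMMA 3. *Let $\theta\in\Theta_b$. Put $\ell=2\delta$, $\lambda=B^2\ell$ and $\varphi(w)=we^{-\lambda/w}$.*

(i) *The family $\mathcal T=\{I:a(|I|)^2N(I)>\varepsilon^2\}$ satisfies $\sum_{I\in\mathcal T}w_I\le4^{r+1}S(\theta)$.*

(ii) *Disjoint unoccupied dyadic intervals of length at least $\ell$ have total length at most $e\ell m$.*

(iii) *The sum $\Phi$ of $\varphi(w_I)$ over all occupied intervals of length at least $\ell$ satisfies $\Phi\le13\lambda m$.*

PROOF. Suppose that both halves $I'$ and $I''$ of $I$ contain design points. Then $w_I$ is the harmonic mean of $w_{I'}$ and $w_{I''}$. For any nonnegative, increasing and convex function $F$, it follows that

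$$F(w_I)\le\{F(w_{I'})+F(w_{I''})\}/2.$$

Let $\mathcal A$ be a finite family of dyadic intervals with $N(I)>0$, and let $\mathcal A^\circ$ consist of its members that have a half outside $\mathcal A$. Summing the last inequality over $\mathcal A\setminus\mathcal A^\circ$ bounds that part of the sum by half of the whole. Thus

$$\sum_{I\in\mathcal A}F(w_I)\le2\sum_{I\in\mathcal A^\circ}F(w_I).\tag{6.2}$$

(i) The family $\mathcal T$ is finite because $a(0+)=0$, and it is closed under taking parents. For each $I\in\mathcal T^\circ$ choose a half $L\notin\mathcal T$. These halves are disjoint, by the closure property. Also,

$$w_I<|I|a(|I|)^2\le2\cdot4^r|L|a(|L|)^2=2\cdot4^r|L|\min\{a(|L|)^2,\varepsilon^2/N(L)\}.$$

Now apply (6.2) with $F(w)=w$.

(ii) Each such interval is a union of unoccupied intervals of length $\ell$. By (3.1), each of the latter contributes at least $e^{-1}$ to $X(\ell)$, and $X(\ell)<m$.

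(iii) The function $\varphi$ is increasing and convex. Apply (6.2) to the family $\mathcal A$ of occupied intervals of length at least $\ell$.

If $I\in\mathcal A^\circ$ has length $\ell$, then $w_I=\lambda/(\kappa N(I))$ and $\kappa N(I)\ge1$, so $\varphi(w_I)\le\lambda e^{-\kappa N(I)}$. These terms sum to at most $\lambda m$.

A longer $I\in\mathcal A^\circ$ has an unoccupied half $L$, and $\varphi(w_I)\le w_I\le B^2|I|=2B^2|L|$. These halves are disjoint, because the parent of an occupied interval is occupied. By (ii), these terms sum to at most $2e\lambda m$. Hence $\Phi\le2(1+2e)\lambda m\le13\lambda m$. □

PROOF OF LEMMA 2. (i) Put $Z_I=N(I)^{-1/2}\sum_{t_i\in I}z_i$. For disjoint occupied intervals these are independent standard normal variables, and $|I|(\varepsilon\bar z_I)^2=w_IZ_I^2$.

For a family $U\subset\mathcal C_j$ of $u\ge1$ disjoint intervals with largest rank $k$, put $x(U)=u\log(ek/u)$. Put $x(\varnothing)=0$ and

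$$\xi_j=\sup_U\Big\{\sum_{I\in U}Z_I^2-20x(U)\Big\}\ge0.$$

Since $w_I<2^{j+1}$ on $\mathcal C_j$,

$$D(\varepsilon z)\le\sum_{j:\,\mathcal C_j\ne\varnothing}2^{j+1}\xi_j.$$

Fix $u$ and $k$, and write $x=u\log(ek/u)$. The families with these values of $u$ and $k$ all lie in one set of $k$ intervals, so there are at most $\binom ku\le e^x$ of them. We also have $x\ge u$ and $x\ge\log(ek)$, the latter because $x$ increases with $u\in[1,k]$. Using $Ee^{Z_I^2/4}=\sqrt2$, we obtain

$$Ee^{\xi_j/4}\le1+\sum_{k\ge1}\sum_{u=1}^ke^x2^{u/2}e^{-5x}\le1+\sum_{k\ge1}k(ek)^{-3}\le2.$$

By Jensen's inequality, $E\xi_j\le4\log2<3$. A nonempty $\mathcal C_j$ has $2^j\le w_*$, so the corresponding weights $2^{j+1}$ sum to at most $4w_*$. This proves (i).

(ii) Use the notation of Lemma 3, and let $I$ be occupied. If $|I|<\ell$, then $w_I\le B^2|I|\le\lambda$. If $|I|\ge\ell$, then either $w_I\le\lambda$ or $w_I\le e\varphi(w_I)\le13e\lambda m$. Thus $w_*\le36\lambda m\le72\rho(\theta)$. □

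For the proof of Theorem 1, put

$$\Delta=f_1-f_2,\qquad D_*=D(y-f_1)+D(y-f_2).$$

LEMMA 4. *Let $\theta\in\Theta_b$, and let $\mathcal I$ be a countable family of disjoint dyadic intervals. Suppose that on each $I\in\mathcal I$ the function $\Delta$ has constant sign and $|\Delta|\ge\beta_I\ge0$. Suppose also that one of the following holds:*

(a) *$\beta_I\le a(|I|)$ for all $I\in\mathcal I$;*

(b) *$\mathcal I$ has at most $m+1$ members, and $\beta_I\le B$ for all $I\in\mathcal I$.*

*Then $\sum_{I\in\mathcal I}|I|\beta_I^2\le2D_*+C\rho(\theta)$.*

PROOF. We may assume that $\mathcal I$ is finite. On an occupied $I\in\mathcal I$, the design average of $\Delta=(y-f_2)-(y-f_1)$ has absolute value at least $\beta_I$. By (3.3), every subfamily $\mathcal I_1$ of occupied intervals therefore satisfies

$$\sum_{I\in\mathcal I_1}|I|\beta_I^2\le2D_*+160\operatorname{pen}(\mathcal I_1).\tag{6.3}$$

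We also use the inequality

$$u\log(ek/u)\le u\tau+ke^{-\tau}\qquad(\tau\ge0),\tag{6.4}$$

which follows from $\log x\le x-1$ at $x=ke^{-\tau}/u$.

*Case* (a). Let $\mathcal I_1$ consist of the members with $|I|a(|I|)^2>2w_I$. They are occupied because $a\le B$. By (2.2), the other members contribute at most $2S(\theta)$.

Suppose that $I\in\mathcal I_1\cap\mathcal C_j$, and that $I'\in\mathcal C_j$ has $|I'|\ge|I|$. Then

$$|I'|a(|I'|)^2\ge|I|a(|I|)^2>2w_I\ge2^{j+1}>w_{I'},$$

so $I'\in\mathcal T$. Hence $k_j\le\#(\mathcal T\cap\mathcal C_j)$. By (6.4) with $\tau=0$ and Lemma 3(i),

$$\operatorname{pen}(\mathcal I_1)\le\sum_{j:u_j>0}2^jk_j\le\sum_{I\in\mathcal T}w_I\le4^{r+1}S(\theta).$$

The claim follows from (6.3).

*Case* (b). Members shorter than $\ell=2\delta$ contribute at most $(m+1)\lambda$. Unoccupied members of length at least $\ell$ contribute at most $e\lambda m$, by Lemma 3(ii).

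Let $\mathcal I_1$ consist of the remaining members. All the intervals counted by $k_j$ then have length at least $\ell$. Taking $\tau=\lambda/2^j$ in (6.4), and using Lemma 3(iii), we get

$$\operatorname{pen}(\mathcal I_1)\le\sum_{j:u_j>0}\{\lambda u_j+k_j\varphi(2^j)\}\le\lambda(m+1)+\Phi\le15\lambda m.$$

Since $\lambda m\le2\rho(\theta)$, the claim follows from (6.3). □

PROOF OF THEOREM 1. Use subscripts 1 and 2 for the quantities attached to $\theta_1$ and $\theta_2$. By symmetry, assume that $B_1\le B_2$. Put $V=D_*+\rho(\theta_1)+\rho(\theta_2)$.

Where $|f_2|\le6B_1$ we have $|\Delta|\le7B_1$. Elsewhere $|\Delta|\le7|f_2|/6$. Hence

$$\|\Delta\|_2^2\le49\int\min(\Delta^2,B_1^2)+2\int_{\{|f_2|>6B_1\}}f_2^2.\tag{6.5}$$

For the first integral, apply Lemma 1 to $\Delta$ with the modulus $a_1+a_2$. We use the common refinement of the two partitions, which has at most $m_1+m_2+1$ intervals. With $\beta_Q=\min(\|\Delta\|_Q/3,B_1)$, parts (i) and (ii) of that lemma give

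$$\int\min(\Delta^2,B_1^2)\le C\sum_Q|I_Q|\beta_Q^2.$$

On $I_Q$ the function $\Delta$ has constant sign and $|\Delta|\ge\beta_Q$.

Each nonexceptional $Q$ satisfies $\beta_Q/(2K)\le a_i(|I_Q|)$ for $i=1$ or $i=2$. Divide these intervals into two families accordingly, and apply Lemma 4(a) to each, with the heights $\beta_Q/(2K)$ and the index $\theta_i$.

Divide the exceptional intervals into two families of sizes at most $m_1$ and $m_2+1$. Their heights are at most $B_1\le B_2$, so Lemma 4(b) applies to the first with $\theta_1$ and to the second with $\theta_2$. The first integral in (6.5) is therefore at most $CV$.

For the second integral, apply Lemma 1 to $f_2$ with the modulus $a_2$. Keep only the intervals with $\|f_2\|_Q>6B_1$, and put $\beta_Q=\|f_2\|_Q/6$. Then

$$\int_{\{|f_2|>6B_1\}}f_2^2\le C\sum_Q|I_Q|\beta_Q^2.$$

On $I_Q$ the function $f_2$ has constant sign and $|f_2|\ge2\beta_Q$, while $|f_1|\le B_1<\beta_Q$. So $\Delta$ has constant sign there and $|\Delta|\ge\beta_Q$.

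Apply Lemma 4(a), with $\theta_2$ and the heights $\beta_Q/K$, to the nonexceptional intervals. Apply Lemma 4(b), with $\theta_2$, to the at most $m_2+1$ exceptional ones, whose heights are at most $B_2$. The second integral is thus also at most $CV$. □

PROOF OF THEOREM 2. *Upper bound.* Let $f\in\Lambda(\theta)$ with $\theta\in\Theta_b$. Since $y-f=\varepsilon z$, (3.4) gives

$$D(y-\hat f^*)+\rho(\hat\theta)\le2\{D(\varepsilon z)+\rho(\theta)\}.$$

By Theorem 1,

$$\|\hat f^*-f\|_2^2\le C\{D(\varepsilon z)+\rho(\theta)\}.$$

Take expectations and apply Lemma 2.

*A two-point inequality.* The lower bounds use the usual hypercube and sparse-prior arguments. Let $f_0$ and $f_1$ agree outside an interval $I$, and put $v=\varepsilon^{-2}\sum_i(f_1-f_0)(t_i)^2$. For any estimator and any weights $\pi_0,\pi_1>0$,

$$\sum_{i=0}^1\pi_iE_{f_i}\int_I(\hat f-f_i)^2\ge\tfrac14\|f_1-f_0\|_2^2\min(\pi_1,\pi_0e^{-v/2}).\tag{6.6}$$

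Indeed, the two losses sum to at least $\|f_1-f_0\|_2^2/2$. The left side is therefore at least this quantity times $E_{f_1}\min(\pi_1,\pi_0/L)$, where $L=dP_{f_1}/dP_{f_0}$. Under $f_1$, the variable $\log L$ is $N(v/2,v)$, so $L\le e^{v/2}$ with probability at least $1/2$.

*The smoothness term.* Fix a nonzero $C^\infty$ function $\psi$, supported in $(0,1)$, with $|\psi^{(k)}|\le1/2$ for $0\le k\le r$. Let $\psi_I$ be its affine rescaling to $I$, with the same height. For a finite family $\mathcal I$ of disjoint dyadic intervals, put

$$\beta_I=\min\{a(|I|),\varepsilon N(I)^{-1/2}\},\qquad f_\sigma=\sum_{I\in\mathcal I}\sigma_I\beta_I\psi_I,\qquad\sigma_I\in\{0,1\}.$$

We check that $f_\sigma\in\Lambda^\alpha(M,B,0)$. Clearly $|f_\sigma|\le B$. If $\alpha>1$, then $\beta_I\le B|I|$, so $|f_\sigma'|\le B$. With $k=\lceil\alpha\rceil-1$ and $x,x'$ in the closure of $I$,

$$|f_\sigma^{(k)}(x)-f_\sigma^{(k)}(x')|\le\tfrac12M|I|^{\alpha-k-1}|x-x'|\le\tfrac12M|x-x'|^{\alpha-k}.$$

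The derivative $f_\sigma^{(k)}$ vanishes at the endpoints of the intervals and outside them. The Hölder condition therefore holds on $[0,1]$ with constant $M$.

Give $\sigma$ the uniform prior. For each $I$, condition on the other coordinates and apply (6.6) with $\pi_0=\pi_1=1/2$ and $v\le1/4$. The Bayes risk is at least $c\sum_I|I|\beta_I^2$. Taking the supremum over $\mathcal I$ gives $R(\theta)\ge cS(\theta)$.

*The jump term.* For the dyadic intervals of length $\delta$, the numbers $x_I=e^{-\kappa N(I)}$ lie in $(0,1]$ and sum to at least $m$. Collect these intervals successively into groups, closing a group as soon as its sum of $x_I$ reaches 1. Each closed group has sum in $[1,2)$, and the remainder has sum less than 1. There are thus more than $(m-1)/2$ closed groups, and we retain $\lfloor m/2\rfloor$ of them.

Independently in each retained group, select the interval $I$ with probability $x_I/4$, or select nothing with the remaining probability, which is at least $1/2$. Let $f$ equal $B$ on the selected intervals and zero elsewhere. This step function has at most $m$ jumps, so it belongs to $\Lambda^\alpha(0,B,m)\subset\Lambda(\theta)$.

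To bound the Bayes risk on an interval $I$ of a retained group, condition on the choices in the other groups. In the group of $I$, keep only the outcomes "$I$" and "nothing". In (6.6) we then have $\pi_1=x_I/4$, $\pi_0\ge1/2$ and $e^{-v/2}=x_I^{1/2}\ge x_I$. The Bayes risk on $I$ is therefore at least $B^2\delta x_I/16$. Summing over $I$,

$$R(\theta)\ge B^2\delta\lfloor m/2\rfloor/16\ge B^2m\delta/48.$$

The two lower bounds together give $R(\theta)\ge c\rho(\theta)$. □

PROOF OF COROLLARIES 1 AND 2. By Theorem 2 it suffices to bound $\rho(\theta)$. Constants may now depend on the parameters listed in Section 4.2. Put $\nu=2\alpha/(1+2\alpha)$.

*Bounds in terms of the gaps.* Let $d(x)$ be the length of the gap containing $x$. An interval $I$ is cut by the design into at most $N(I)+1$ parts, each lying in one gap. Hence

$$d(x)\ge\frac{|I|}{2(N(I)+1)}\quad\text{on a subset of }I\text{ of measure at least }|I|/2.\tag{6.7}$$

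Bounding a minimum by a weighted geometric mean, we have

$$\min\Big\{a(|I|)^2,\frac{\varepsilon^2}{N(I)}\Big\}\le\min\Big\{M^2|I|^{2\alpha},\frac{2\max(B,\varepsilon)^2}{N(I)+1}\Big\}\le C\Big(\frac{|I|}{N(I)+1}\Big)^\nu.$$

On the subset in (6.7) we also have $e^{-\kappa N(I)}\le e^\kappa e^{-\kappa|I|/(2d(x))}$. Integrating over these subsets gives

$$S(\theta)\le C\sum_id_i^{1+\nu},\qquad X(\ell)\le\frac{2e^\kappa}{\ell}\sum_{i:d_i>0}d_ie^{-\kappa\ell/(2d_i)}.\tag{6.8}$$

*Corollary 1.* Put $L=\log(en/m)\ge1$, and suppose that $d_1\le h/n$. Then (6.8) gives

$$S(\theta)\le Cn^{-\nu},\qquad X(\ell)\le2e^\kappa\ell^{-1}e^{-\kappa n\ell/(2h)}.$$

With $A=\max(2h/\kappa,2e^\kappa)$, every dyadic $\ell\ge AL/n$ has $X(\ell)\le ne^{-L}<m$. Thus $\delta<AL/n$, which proves the upper bound.

Now let the design be arbitrary. At least half of the dyadic intervals of length $s$ have $N(I)\le2ns$, so

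$$S(\theta)\ge\tfrac12\min\{a(s)^2,\varepsilon^2/(2ns)\}.$$

Since $a(s)\ge\min(B,M)s^\alpha$, a dyadic $s\asymp n^{-1/(1+2\alpha)}$ gives $S(\theta)\ge cn^{-\nu}$.

By Jensen's inequality, $X(\ell)\ge\ell^{-1}e^{-\kappa n\ell}$. Put $c_0=1/(2\max(1,\kappa))$. For dyadic $\ell\le c_0L/n$ we obtain

$$X(\ell)\ge\frac{me^{L/2-1}}{c_0L}\ge m.$$

Hence $\delta\ge c_0L/(2n)$, and Corollary 1 is proved.

*Corollary 2.* By (6.8),

$$S(\theta)\le Cn^{-p(1+\nu)}\sum_{i\le n+1}i^{-(1-p)(1+\nu)}.$$

If $(1-p)(1+\nu)<1$, this is at most $Cn^{-\nu}$. Otherwise it is at most $Cn^{-p(1+\nu)}\log(en)\le Cn^{-p}$.

Next let $\ell\ge Ahn^{-p}m^{p-1}$, so that $d_i/\ell\le A^{-1}(i/m)^{p-1}$. Put $q=2/(1-p)$. In the second sum of (6.8), bound the exponential by 1 for $i\le m$, and by $C(d_i/\ell)^{q-1}$ for $i>m$. This gives

$$X(\ell)\le CA^{-1}\sum_{i\le m}(i/m)^{p-1}+CA^{-q}\sum_{i>m}(i/m)^{-2}\le Cm(A^{-1}+A^{-q}).$$

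For a sufficiently large constant $A$ this is less than $m$. Hence $m\delta\le C(m/n)^p$, which proves the upper bound.

For $t_i=(i/n)^p$ the gaps decrease from left to right, and $i^p-(i-1)^p\le i^{p-1}$. The condition therefore holds with $h=1$. A gap of length $d$ contains at least $d/(2\delta)-2$ dyadic intervals of length $2\delta$ with no design points. Summing over the first $m$ gaps,

$$t_m/(2\delta)-2m\le X(2\delta)<m.$$

Thus $m\delta\ge(m/n)^p/6$. The bound $S(\theta)\ge cn^{-\nu}$ was proved above for every design. □

PROOF OF THEOREM 3. Constants may depend on $M$, $B$ and $\varepsilon$. The rate for $m=2$ follows from Corollary 2.

For $m=0$, average the observations in each of $J=\lceil n^{1/3}\rceil$ equal bins. For large $n$, the $k$th bin contains at least $nk/(2J^2)$ design points. The risk is therefore at most

$$\frac{M^2}{J^2}+\frac{2\varepsilon^2J}{n}\sum_{k\le J}\frac1k=O(n^{-2/3}\log n).$$

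The last assertion uses a change of measure in the manner of Brown and Low [3]. Let

$$u=\Big(\frac{\log n}{20\kappa n}\Big)^{1/2},\qquad f_1=B\,1_{[0,u)}\in\Lambda^1(M,B,2).$$

At most $nu^2$ design points lie in $[0,u)$. The likelihood ratio $L=dP_{f_1}/dP_0$ thus satisfies $E_0L^2\le e^{\kappa nu^2}=n^{1/20}$.

Let $G$ be the event that $\int_0^u\hat f^2>B^2u/4$. The assumed risk at zero gives $P_0(G)=O(n^{-3/5}/u)=O(n^{-1/10})$. By the Cauchy–Schwarz inequality,

$$P_{f_1}(G)\le\{E_0L^2\cdot P_0(G)\}^{1/2}\to0.$$

Outside $G$ we have $\|\hat f-f_1\|_2^2\ge B^2u/4$. The risk at $f_1$ is therefore at least $B^2u/8$ for all large $n$. □
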